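\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newcommand{\mb}{\mathbb}

\title{A Short Derivation of Huttegger's Analogical Inductive Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huttegger derived a rule for analogical prediction from a weak form of partial exchangeability and a version of Johnson's sufficientness postulate. After recalling how such rules are traditionally obtained, we give a short and self-contained proof of his theorem. The symmetry postulates imply that the odds between two outcomes are unaffected by observations of a third. This expresses all predictive probabilities for a type in terms of the initial probabilities and one function, and that function is additive because probabilities sum to one.
\end{abstract}

\section{Introduction}

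Results obtained with one group of patients can bear on what we expect of another group, even if we would not simply pool the two samples. Huttegger \cite{Huttegger2016} proposed an inductive logic for such situations. Each trial has a type as well as an outcome, and observations of one type enter the predictions for another with a constant weight. His main theorem says that this rule is forced by a few qualitative postulates. He obtains it from a more general result in a companion paper \cite{Huttegger2019}.

My aim is to show that the theorem can be proved in about a page, without appeal to any other result. In \S\ref{johnson} I describe the traditional way of deriving prediction rules, together with an idea of Costantini's that suggests a shorter way. The postulates are set out in \S\ref{postulates}, and \S\ref{derivation} contains the theorem and its complete proof. In \S\ref{scope} I comment on the scope of the assumptions.

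\section{Johnson's Argument and Costantini's Quotient} \label{johnson}

The classical case has a single type. Suppose that an infinite sequence with at least three possible outcomes is exchangeable, that all finite strings of outcomes have positive probability, and that the predictive probability of outcome $i$ is a function $f_i(n_i,n)$ of its count $n_i$ and the sample size $n$. Then either the trials are independent or
$$
f_i(n_i,n)=\frac{n_i+\alpha_i}{n+\sum_j\alpha_j}
$$
for positive constants $\alpha_i$. This is the rule of Carnap's basic system \cite{Carnap1980}.

The standard proof goes back to Johnson \cite{Johnson1932} and was completed by Zabell \cite{Zabell1982}; it is still used as a model, for instance in \cite[\S3.2]{Sariev2025}. One first shows, for each sample size separately, that $f_i(n_i,n)=a_i(n)+b(n)n_i$. Exchangeability is then used to compare consecutive sample sizes. One has to prove that the slopes $b(n)$ either all vanish or are all nonzero, and that in the second case the quotients $a_i(n)/b(n)$ do not depend on $n$. With two types, this plan calls for a set of intercepts and two slopes at every pair of sample sizes, and these must be compared in both directions.\footnote{As I recall it, this is the plan of \cite{Huttegger2019}. I did not have that text at hand, so the comparisons made here are with the Johnson--Zabell method and not with the details of Huttegger's proof.}

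Costantini \cite{Costantini1979} started from a different quantity, the `relevance quotient'. This is the factor by which the probability of one outcome changes when another outcome is observed. He obtained the classical rule from exchangeability and the postulate that this factor depends only on the sample size. The first step of the proof below establishes an invariance of this kind, both within and across types. The remaining steps have a parallel in Rafler and Zessin's work on point processes \cite[Proposition 3.1 and Theorem 3.14]{Rafler2013}, where a conditional intensity is split into an initial measure and a reinforcement, and the reinforcement is then shown to be linear. What I add is the observation that Huttegger's weakened symmetry gives the invariance directly, and that his theorem then follows from two normalizations.

\section{Postulates for Analogical Inference} \label{postulates}

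The following framework is that of \cite[\S\S5--6]{Huttegger2016}. There are infinite sequences of outcomes $X_1,X_2,\ldots$ and of types $Y_1,Y_2,\ldots$. The outcomes lie in a finite set with at least three elements, and the types are $1$ and $2$. A {\it history} $h$ of length $N\geq0$ specifies the outcomes and types of the first $N$ trials. Let $n_{is}$ be the number of trials in $h$ with outcome $i$ and type $s$, and let $N_s$ be the number with type $s$. It is convenient to collect these counts in vectors,
$$
n_i=(n_{i1},n_{i2}),\qquad T=(N_1,N_2)=\sum_i n_i .
$$
The vectors lie in $\mb N^2$, where $\mb N=\{0,1,2,\ldots\}$. They are ordered coordinatewise, and $e_1,e_2$ denote the unit vectors.

{\it Regularity} requires every history to have positive probability. The {\it modified sufficientness postulate} requires predictive probabilities to have the form
\begin{equation} \label{suff}
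\mb P[X_{N+1}=i\mid h,\,Y_{N+1}=s]=f_{is}(n_i,T).
\end{equation}
By regularity, $f_{is}(u,T)$ is defined and positive whenever $0\leq u\leq T$.

{\it Conditional independence} requires that the probability in \eqref{suff} stay the same if we also condition on $Y_{N+2}$, or on $Y_{N+2}$ and $Y_{N+3}$.\footnote{The corresponding display in \cite{Huttegger2016} leaves the past types out of the conditioning events. They have to be understood as present, since otherwise the theorem is false; see \S\ref{scope}.} By the chain rule, the probability of the next two or three outcomes, given $h$ and their types, is then the product of the successive predictive probabilities.

Write $\mb P_h[ikj\mid sts]$ for the probability that the next three outcomes are $i,k,j$, given $h$ and given that their types are $s,t,s$. Use the same notation for two trials. {\it Generalized partial exchangeability}, Huttegger's weakening of a notion of de Finetti's \cite{Finetti1938}, consists of the two symmetries
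\begin{align}
\mb P_h[ij\mid ss]&=\mb P_h[ji\mid ss], \label{two}\\
\mb P_h[ikj\mid sts]&=\mb P_h[jki\mid sts]\qquad\text{if } k\neq i,j. \label{three}
\end{align}

Finally, trials within a type are assumed {\it not to be independent}, in the sense that there is inductive learning within each type. I use only the following weak form of this assumption: for each $s$, there is some history after which some further observation of type $s$ changes a predictive probability for type $s$. This holds, for example, if $X_1$ and $X_2$ are dependent given $Y_1=Y_2=s$. It cannot be weakened, because it follows from the conclusion of the theorem.

\section{A New Derivation of the Analogical Rule} \label{derivation}

\begin{theorem}[Huttegger] \label{main}
Under the postulates of \S\ref{postulates}, there are constants $\alpha_{is}>0$ and $\beta,\gamma\geq0$ such that, for every $N\geq 0$ and every history $h$ of length $N$,
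\begin{align*}
\mb P[X_{N+1}=i\mid h,\,Y_{N+1}=1]&=\frac{n_{i1}+\beta n_{i2}+\alpha_{i1}}{N_1+\beta N_2+\sum_j\alpha_{j1}},\\
\mb P[X_{N+1}=i\mid h,\,Y_{N+1}=2]&=\frac{n_{i2}+\gamma n_{i1}+\alpha_{i2}}{N_2+\gamma N_1+\sum_j\alpha_{j2}}.
\end{align*}
In particular, both denominators are positive.
\end{theorem}

\begin{proof}
Fix the type $s$ to be predicted and let $t$ be the other type. Write $f_i=f_{is}$ and $p_i=f_i(0,0)$, so that $p_i>0$ and $\sum_ip_i=1$.

\medskip\noindent
{\it Step 1: the odds do not depend on the sample sizes.} Fix outcomes $i\neq j$ and $u\in\mb N^2$, and put
$$
R(T)=\frac{f_i(u,T)}{f_j(0,T)}\qquad(T\geq u).
$$
Choose a third outcome $k$, and a history with $n_i=u$, $n_k=T-u$ and no other outcomes. For this history, \eqref{two} and \eqref{three} read
\begin{align*}
f_i(u,T)\,f_j(0,T+e_s)&=f_j(0,T)\,f_i(u,T+e_s),\\
f_i(u,T)\;q\;f_j(0,T+e_s+e_t)&=f_j(0,T)\;q\;f_i(u,T+e_s+e_t),
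\end{align*}
where $q=f_{kt}(T-u,T+e_s)>0$ is the same on both sides. Thus $R(T)=R(T+e_s)$ and $R(T)=R(T+e_s+e_t)$ for all $T\geq u$. Applying the first equation at $T+e_t$ and comparing with the second gives $R(T+e_t)=R(T)$. Hence $R$ is constant.

\medskip\noindent
{\it Step 2: one function determines the rule.} For $u=0$, Step 1 says that $f_i(0,T)/f_j(0,T)=p_i/p_j$. So the positive number
$$
Z(T)=\frac{p_j}{f_j(0,T)}
$$
does not depend on $j$. For general $u$, Step 1 now says that $Z(T)f_i(u,T)=Z(u)f_i(u,u)$. After a history with $n_i=u$ and no other outcomes, the predictive probabilities sum to one, so $f_i(u,u)=1-(1-p_i)/Z(u)$. With $L=Z-1$ we obtain
\begin{equation} \label{form}
f_i(u,T)=\frac{p_i+L(u)}{1+L(T)}\qquad(0\leq u\leq T),
\end{equation}
where $L(0)=0$.

\medskip\noindent
{\it Step 3: this function is additive.} Take a history with $n_i=u$, $n_j=v$ and no other outcomes, where $i\neq j$. Summing \eqref{form} over all outcomes gives
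$$
L(u)+L(v)=L(u+v)\qquad(u,v\in\mb N^2).
$$
Therefore $L(u)=c_1u_1+c_2u_2$, where $c_r=L(e_r)$. Since $1+mc_r=Z(me_r)>0$ for all $m\in\mb N$, both coefficients are nonnegative. If $c_s$ were zero, then by \eqref{form} no observation of type $s$ would ever change a prediction for type $s$. So $c_s>0$. Dividing the numerator and denominator of \eqref{form} by $c_s$ gives the asserted formula, with $\alpha_{is}=p_i/c_s$ and with $c_t/c_s$ as $\beta$ (for $s=1$) or $\gamma$ (for $s=2$).
\end{proof}

\section{The Scope of the Assumptions} \label{scope}

The number of types plays no role in the proof. With $d$ types, replace $\mb N^2$ by $\mb N^d$ and let $t$ range over the types other than $s$. The same three steps give
$$
\mb P[X_{N+1}=i\mid h,\,Y_{N+1}=s]=\frac{n_{is}+\sum_{t\neq s}\beta_{st}n_{it}+\alpha_{is}}{N_s+\sum_{t\neq s}\beta_{st}N_t+\sum_j\alpha_{js}}
$$
with $\alpha_{is}>0$ and $\beta_{st}\geq0$. For $d=1$ this is the classical result of \S\ref{johnson}. The proof does use the hypothesis that the sequences are infinite, and I do not treat the finite sequences that are also allowed in Huttegger's companion paper.

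It remains to explain why conditional independence must be read as conditional on the whole history. Taken literally, the display in \cite{Huttegger2016} says only that $X_{N+1}$ is independent of $(Y_{N+2},Y_{N+3})$ given $X_1,\ldots,X_N$ and $Y_{N+1}$. The following example, which is not needed for the proof, shows that this would be insufficient.

Let there be three outcomes. Give the string $Y_1Y_2Y_3Y_4=2122$ probability $2/17$ and each of the other fifteen strings probability $1/17$. Choose later types by independent fair coin flips. Given all the types, generate the outcomes successively by the rule of Theorem \ref{main} with $\alpha_{is}=1$, $\beta=0$ and $\gamma=1$, with one exception: if the types begin $2122$, then $X_2$ repeats $X_1$ with probability $3/8$ and takes each other value with probability $5/16$.

The only predictive probabilities that differ from the rule are those for type $1$ after a single trial of type $2$. They are $7/20$ for a repetition and $13/40$ for each other outcome. So regularity, sufficientness and learning within types hold. The symmetries \eqref{two} and \eqref{three} hold given the entire type sequence, and hence after averaging over later types. Indeed, the unmodified rule satisfies them. When the types begin $2122$, the only block of the form $ss$ or $sts$ that contains the second trial is the initial $212$, and there the middle factor is $5/16$ on both sides of \eqref{three}.

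The literal independence condition holds too. If $N=0$ or $Y_{N+1}=2$, the rule generating $X_{N+1}$ ignores all the other types. If $N\geq2$ and $Y_{N+1}=1$, the next two types are fair coin flips independent of the first $N+1$ trials. If $N=1$ and $Y_2=1$, the probability of $X_2=X_1$ given $X_1,Y_3,Y_4$ is
$$
\tfrac13\cdot\tfrac12+\tfrac23\cdot\tfrac38=\tfrac5{12}\quad\text{if }Y_3=Y_4=2,
\qquad
\tfrac12\cdot\tfrac12+\tfrac12\cdot\tfrac13=\tfrac5{12}\quad\text{otherwise},
$$
and the other two outcomes are equally likely.

Yet the conclusion of the theorem fails. After one trial of type $2$, the prediction for type $1$ depends on the outcome observed, which requires $\beta>0$. After two trials of type $2$ it does not depend on the outcomes, which requires $\beta=0$.

\section{Conclusion}

The derivation is short because it uses symmetry before linearity. Once the odds are known to be invariant, there are no slopes or intercepts to compare across sample sizes and no vanishing slopes to treat separately. Until the last line, we divide only by quantities that regularity makes positive.

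The proof also explains why Huttegger's restricted symmetry is enough. The condition $k\neq i,j$ in \eqref{three} is what makes the intervening trial contribute the same factor to both sides. The predictions for the other type then cancel, so each type can be treated on its own, and no relation between $\beta$ and $\gamma$ arises.

\begin{thebibliography}{9}

\bibitem{Carnap1980}
R. Carnap (1980): \emph{A Basic System of Inductive Logic, Part 2}. In R. C. Jeffrey, editor: {\sl Studies in Inductive Logic and Probability II}, University of California Press, pp. 7--155.

\bibitem{Costantini1979}
D. Costantini (1979): \emph{The Relevance Quotient}. {\sl Erkenntnis} 14, pp. 149--157.

\bibitem{Finetti1938}
B. de Finetti (1938): \emph{Sur la condition d'\'equivalence partielle}. {\sl Actualit\'es Scientifiques et Industrielles} 739, pp. 5--18.

\bibitem{Huttegger2016}
S. M. Huttegger (2016): \emph{The Problem of Analogical Inference in Inductive Logic}. arXiv:1606.07513.

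\bibitem{Huttegger2019}
S. M. Huttegger (2019): \emph{Analogical Predictive Probabilities}. {\sl Mind} 128, pp. 1--37. Cited in \cite{Huttegger2016} as a 2015 manuscript.

\bibitem{Johnson1932}
W. E. Johnson (1932): \emph{Probability: The Deductive and Inductive Problems}. {\sl Mind} 41, pp. 409--423.

\bibitem{Rafler2013}
M. Rafler \& H. Zessin (2013): \emph{The Logical Postulates of B\"oge, Carnap and Johnson in the Context of Papangelou Processes}. arXiv:1306.1510.

\bibitem{Sariev2025}
H. Sariev \& M. Savov (2025): \emph{Sufficientness Postulates for Measure-Valued P\'olya Urn Sequences}. {\sl Journal of Applied Probability} 62. arXiv:2308.08317.

\bibitem{Zabell1982}
S. L. Zabell (1982): \emph{W. E. Johnson's ``Sufficientness'' Postulate}. {\sl The Annals of Statistics} 10, pp. 1091--1099.

\end{thebibliography}
\end{document}
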